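# On the number of test directions needed for mesh-independent second-order criticality on uniform finite element grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods that examine curvature only along a fixed set of test directions are guaranteed to find only "weak" minimizers. We ask how large this set must be for every weak minimizer to have curvature at least $-\epsilon$ in all directions, measured in the energy norm. We consider variational problems with $n$ unknowns, discretized by linear elements on a uniform grid of the cube, with zero boundary values and integrands whose second derivatives are bounded by one.

For scalar problems whose integrand depends only on position and gradient, $n\exp\exp(C/\sqrt\epsilon)$ directions suffice. In dimension at least two this is optimal up to the value of $C$, for small $\epsilon\ge(\log n)^{-2}$. The upper bound follows from a localization theorem: patches $R$ cells wide determine the smallest curvature of such a problem up to $O(1/\log^2R)$, on every mesh. If the integrand may also depend on the unknown function, or for systems in dimension at least two, the required number is $\epsilon^{-\Theta(n)}$ for small $\epsilon$ and large $n$. We also estimate how many negative eigenvalues can escape the tests, and apply the results to multigrid trust-region methods.

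**Keywords:** nonlinear optimization, weak second-order criticality, multilevel problems, spectral localization.

## 1 Introduction

Multigrid optimization methods are designed for discretizations of problems such as

$$\min_u\; f(u)=\int_\Omega F(x,u,\nabla u)\,dx,\qquad u:\Omega\subset\mathbb R^d\to\mathbb R^m, \tag{1.1}$$

and one wants their guarantees to survive mesh refinement. The recursive trust-region methods of [9] inspect curvature only along the coordinate vectors of each grid and in the coarsest space. Gratton, Sartenaer and Toint [8] analyzed such methods for an arbitrary fixed set $\mathcal D$ of *test directions*. They obtained limit points that are *weakly second-order critical*: the gradient vanishes and the curvature is nonnegative along $\mathcal D$. A similar notion occurs in pattern search [1]. The analysis in [8] leaves $\mathcal D$ free, which raises a question. Can a set of about the size used by multigrid, that is $O(n)$ directions for $n$ unknowns, force the curvature to be almost nonnegative in *every* direction, uniformly in the mesh size $h$?

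Two lines of work come close. For the full positive semidefinite cone, good approximation requires exponentially many test vectors or small test subspaces; see Fawzi [5], Song and Parrilo [16], and also Blekherman et al. [3]. These bounds concern dense matrices, whereas the Hessians of (1.1) lie in a space of dimension $O(n)$. For sparse matrices on a grid, the IMS localization formula (see [15]) recovers the smallest eigenvalue from patches $R$ cells wide, with error $O(R^{-2})$ relative to the matrix norm. Hege, Moscolari and Teufel [11] recover the whole spectrum with error $O(R^{-1})$. In the energy norm, however, the IMS error becomes $O((Rh)^{-2})$, which is useless for patches of bounded size. Eigenvalues in the energy norm are located in [6] by local ranges of a scalar coefficient, but curvature tests do not reveal these ranges. We know of no earlier answer to our question.

We answer it for linear elements on uniform grids and integrands with bounded second derivatives. A set of linear size exists for every tolerance when $F=F(x,\nabla u)$ and $\min[d,m]=1$. For the remaining classes of integrands considered here, an exponential number of directions is necessary at small tolerances, as for dense matrices. The main positive result concerns scalar integrands $F(x,\nabla u)$. It replaces the error $O((Rh)^{-2})$ by $O(1/\log^2R)$, and this rate is optimal for $d\ge2$.

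Section 2 formalizes the question and Section 3 proves the localization theorem. Section 4 determines the number of directions for scalar gradient integrands, and Section 5 treats the other cases. Consequences for trust-region methods are drawn in Section 6, and Section 7 concludes.

## 2 Complete sets of test directions

Let $\Omega=(0,1)^d$ and $h=1/L$, where $L\ge2$ is an integer. We use the Kuhn triangulation, which divides each grid cell into $d!$ simplices, one for each monotone edge path from its lowest to its highest corner. Let $\widetilde V$ be the space of continuous piecewise linear maps into $\mathbb R^m$, and let $V$ be the subspace of those vanishing on $\partial\Omega$. We minimize (1.1) over $V$, whose dimension is $n=m(L-1)^d$.

Nodes are indexed by $x\in\{0,\dots,L\}^d$, and $v[x]$ denotes $v(hx)$. Curvature is measured relative to the energy

$$A(v)=\|v\|^2=\int_\Omega|\nabla v|^2 .$$

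The bilinear form of a quadratic form $q$ is written $q(\cdot,\cdot)$. Unless stated otherwise, constants are positive and depend only on $d$ and $m$. The values of $c$ and $C$ may change from line to line.

If the second derivatives of $F$ in $(u,\nabla u)$ are bounded by one in spectral norm, every Hessian of $f$ has the form

$$q(v)=\int_\Omega\langle (v,\nabla v),\,a(x)(v,\nabla v)\rangle\,dx, \tag{2.1}$$

with $a$ measurable, symmetric and of norm at most one. Let $\mathcal H$ be the class of all forms (2.1). Let $\mathcal H_0$ be the subclass involving only $\nabla v$, which corresponds to *gradient integrands* $F(x,\nabla u)$. Both classes are convex and contain $\pm A$. Poincaré's inequality gives $|q(v,w)|\le2\|v\|\|w\|$ for $q\in\mathcal H$.

We write $\tau(q)=\min_{\|v\|=1}q(v)$. We let $\iota_\epsilon(q)$ be the number of eigenvalues of $q$ relative to $A$ that are smaller than $-\epsilon$.

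**Definition.** Let $\mathcal C$ be $\mathcal H$ or $\mathcal H_0$. A set $\mathcal D\subseteq V$ is *$\epsilon$-complete* for $\mathcal C$ if $\tau(q)\ge-\epsilon$ for every $q\in\mathcal C$ that is nonnegative on $\mathcal D$. The smallest cardinality of such a set is $N(\epsilon,\mathcal C)$.

Our examples use weights on *axis edges*, the edges parallel to a coordinate axis. Let $\delta_ev$ be the increment of $v$ along such an edge $e$. Each simplex has one axis edge in each direction. Hence, on $\widetilde V$, the energy $A$ is the case $\omega\equiv1$ of

$$A_\omega(v)=\sum_e\omega_e\,\mu_e\,|\delta_ev|^2, \tag{2.2}$$

where $h^2\mu_e$ is the total volume of the simplices containing $e$. We have $h^{d-2}/d!\le\mu_e\le h^{d-2}$, and $\mu_e=h^{d-2}$ if $e$ has an interior endpoint. Taking $a$ diagonal shows that $A_\omega\in\mathcal H_0$ whenever $\max|\omega_e|\le1$.

The test sets of [8] contain the sphere of a whole subspace. A standard argument reduces such sets to finite ones.

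**Lemma 2.1** *Let $0<\epsilon\le1$, and let $W_1,\dots,W_P$ be subspaces of $V$ of dimension at most $k$. There is a set of at most $P(24/\epsilon)^k$ vectors such that every $q\in\mathcal H$ that is nonnegative on it satisfies $q\ge-\frac12\epsilon A$ on each $W_i$. If $\bigcup W_i$ is $\epsilon$-complete for $\mathcal C$, then $N(3\epsilon,\mathcal C)\le P(24/\epsilon)^k$.*

**Proof.** Take an $\epsilon/8$-net of the unit sphere of each $W_i$, and note that $|q(v)-q(w)|\le4\|v-w\|$ for unit vectors. For the last claim, apply completeness to $\frac12(q+\frac12\epsilon A)\in\mathcal C$. □

## 3 Localization of negative curvature

Let $R\ge2$ be an integer. For $y\in\mathbb Z^d$, the *$R$-patch* $V_y$ consists of the $v\in V$ that vanish at all nodes outside $y+\{1,\dots,R-1\}^d$. Its dimension is at most $m(R-1)^d$. Every patch is contained in one with $y\in\{0,\dots,L-2\}^d$, so at most $n$ patches matter. We define

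$$\chi_R(q)=\min\Big\{q(v)\ \Big|\ v\in\bigcup_yV_y,\ \|v\|=1\Big\}.$$

For an integer $K\ge2$, put $\theta_K(i)=\sqrt{2/K}\sin(\pi i/K)$ if $0\le i\le K$, and $\theta_K(i)=0$ for the other integers $i$. Then $\sum_i\theta_K(i)^2=1$ and $\sum_i(\theta_K(i+1)-\theta_K(i))^2\le\pi^2/K^2$. By the triangle inequality in $\ell^2$, the nonnegative numbers $\Theta_K(s)=\sum_i\theta_K(i)\theta_K(i+s)$ satisfy

$$0\le1-\Theta_K(s)\le\frac{\pi^2s^2}{2K^2}. \tag{3.1}$$

We first recall the IMS estimate.

**Lemma 3.1** *Suppose that $q\in2\mathcal H$ is nonnegative on all $R$-patches. Then, for $v\in V$,*

$$q(v)\ \ge\ -C\frac{h^{d-2}}{R^2}\sum_x|v[x]|^2\ \ge\ -\frac{C}{(Rh)^2}\|v\|_{L^2}^2 .$$

**Proof.** Write $q(v)=\sum_{x,x'}\langle v[x],M_{xx'}v[x']\rangle$. The blocks $M_{xx'}$ have norm at most $Ch^{d-2}$ and vanish unless $|x-x'|_\infty\le1$. Define $v_y\in V_y$ by $v_y[x]=v[x]\prod_i\theta_R(x_i-y_i)$. Then

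$$q(v)-\sum_yq(v_y)=\sum_{x,x'}\Big(1-\prod_i\Theta_R(x_i-x_i')\Big)\langle v[x],M_{xx'}v[x']\rangle,$$

and (3.1) gives the first inequality. The second is the usual bound for the mass matrix. □

This estimate is poor when $v$ is large compared with its increments. For scalar functions we shall remove the difficulty by winding $v$ around a small circle, as in oscillatory proofs of Legendre's condition. On a grid, the radius of the circle must exceed the increments, and these may have very different sizes in different places. We therefore first split a function according to the size of its gradient.

The tool is the Lipschitz truncation of Acerbi and Fusco [2]. It is used here at all levels simultaneously, as by Lewis [13]; see [4] for a finite element version. We call $v$ *$\Lambda$-Lipschitz* if $|v[x]-v[x']|\le\Lambda|x-x'|$ for all nodes.

**Lemma 3.2** *Suppose that $m=1$ and $u\in V$. There are sets of nodes $E_k\supseteq E_{k+1}$ and functions $v_k\in V$ $(k\in\mathbb Z)$, all but finitely many of the latter being zero, such that $u=\sum_kv_k$, each $v_k$ is $3\cdot2^k$-Lipschitz and vanishes at the nodes outside $E_k$, and*

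$$h^{d-2}\sum_k4^k|E_k|\le C\|u\|^2. \tag{3.2}$$

**Proof.** Extend $U(x)=u(hx)$ by zero to $\mathbb R^d$, and let $g$ be the Hardy–Littlewood maximal function of $|\nabla U|$. We use two classical facts: $\|g\|_{L^2}\le C\|\nabla U\|_{L^2}$ and, $U$ being continuous,

$$|U(x)-U(x')|\le C_0|x-x'|\,(g(x)+g(x'))\quad\text{for all }x,x'$$

(see [10]).

We also have $g(x)\le Cg(x')$ when $|x-x'|_\infty\le1$. For balls of radius at least one, this follows by enlarging the ball. For smaller balls it holds because $|\nabla U|$ is constant on simplices of volume $1/d!$. Thus $\sum_xg(x)^2\le C\|\nabla U\|_{L^2}^2$, where the sum is over the nodes.

Set $G=0$ at boundary nodes and

$$G(x)=2C_0\,g(x)+\frac{|u[x]|}{\operatorname{dist}(x,\partial[0,L]^d)}$$

at interior nodes. The discrete Hardy inequality, applied along grid lines, controls the second term. We obtain

$$h^{d-2}\sum_xG(x)^2\le C\|u\|^2,\qquad |u[x]-u[x']|\le|x-x'|\max[G(x),G(x')].$$

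The first bound gives (3.2) for $E_k=\{x\mid G(x)>2^k\}$. By the second, $u$ is $2^k$-Lipschitz on the complement of $E_k$, which contains the boundary nodes. McShane's extension theorem provides a $2^k$-Lipschitz $u_k\in V$ that agrees with $u$ on this complement.

For large $k$ we have $u_k=u$. For very negative $k$, $u$ vanishes outside $E_k$, and we choose $u_k=0$. The functions $v_k=u_{k+1}-u_k$ have the required properties. □

We next apply the winding to a single piece.

**Lemma 3.3** *Suppose that $m=1$ and that $q\in2\mathcal H_0$ is nonnegative on all $R$-patches. If $w\in V$ is $\Lambda$-Lipschitz and vanishes at the nodes outside $E$, then*

$$q(w)\ge-Ch^{d-2}\Lambda^2|E|/R .$$

**Proof.** Each element matrix of $q$ is symmetric and has zero row sums. Hence

$$q(v)=\sum_{\{x,x'\}}\kappa_{xx'}\,|v[x]-v[x']|^2,\qquad|\kappa_{xx'}|\le Ch^{d-2}, \tag{3.3}$$

where the sum is over all edges of the triangulation. For complex $z$, (3.3) equals $q(\operatorname{Re}z)+q(\operatorname{Im}z)$.

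For $t>0$, let $z[x]=(e^{\mathrm itw[x]}-1)/t$. Then $z$ vanishes outside $E$ and $|z|\le2/t$, so Lemma 3.1 gives $q(z)\ge-Ch^{d-2}|E|/(Rt)^2$. On an edge where $w$ has increment $\delta$,

$$|z[x]-z[x']|^2=\frac{2-2\cos t\delta}{t^2}\in\Big[\delta^2-\frac{t^2\delta^4}{12},\ \delta^2\Big].$$

At most $C|E|$ edges have $\delta\neq0$. Therefore

$$q(w)\ge-Ch^{d-2}|E|\big[(Rt)^{-2}+t^2\Lambda^4\big],$$

and we take $t^2=1/(R\Lambda^2)$. □

It remains to put the pieces together. We use the IMS formula a second time, now in the index $k$.

**Theorem 3.4** *Suppose that $m=1$. For every mesh, every $R\ge2$ and every $q\in\mathcal H_0$,*

$$\chi_R(q)-\frac{C}{\log^2R}\ \le\ \tau(q)\ \le\ \chi_R(q).$$

**Proof.** The upper bound is immediate. Since $\chi_R(q)-\tau(q)\le2$, we may assume that $R\ge256$. The form $p=q-\chi_R(q)A$ belongs to $2\mathcal H_0$ and is nonnegative on the patches.

Decompose $u\in V$ by Lemma 3.2, let $K=\lfloor\frac14\log_2R\rfloor$, and set

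$$w_i=\sum_k\theta_K(k-i)\,v_k\qquad(i\in\mathbb Z).$$

Each $w_i$ is $3\cdot2^{i+K}$-Lipschitz and vanishes outside $E_i$. Lemma 3.3 and (3.2) give

$$\sum_ip(w_i)\ \ge\ -C\frac{4^K}{R}\,h^{d-2}\sum_i4^i|E_i|\ \ge\ -\frac{C}{\sqrt R}\|u\|^2. \tag{3.4}$$

For $j\le k$, (3.3) shows that $|p(v_j,v_k)|\le Ch^{d-2}2^{j+k}|E_k|$. Using (3.1) and (3.2), we deduce that

$$
\begin{aligned}
\Big|p(u)-\sum_ip(w_i)\Big|&=\Big|\sum_{j,k}\big(1-\Theta_K(k-j)\big)p(v_j,v_k)\Big|\\
&\le\frac{C}{K^2}\,h^{d-2}\sum_k4^k|E_k|\sum_{s\ge0}s^22^{-s}\ \le\ \frac C{K^2}\|u\|^2 .
\end{aligned}
$$

Together with (3.4), this yields $p(u)\ge-C\|u\|^2/\log^2R$. □

## 4 The number of directions for scalar gradient integrands

One might hope that nonlocal or multilevel directions improve on the logarithmic rate. We now show that they do not when $d\ge2$, by constructing many forms that share few directions of negative curvature.

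Three known ideas enter the construction. A network with one negative edge loses definiteness at a threshold set by an effective resistance [17]. The Pólya urn flow computes the resistance of a quadrant [12]. Finally, a function can keep most of its energy in its angular derivative over many scales, as in the example of Meyers [14].

**Lemma 4.1** *Suppose that $m=1$ and $d\ge2$. There are constants $c_1$ and $K_0$ such that, for every integer $K\ge K_0$ with $L-1\ge5\cdot4^K$,*

$$N(c_1/K^2,\mathcal H_0)\ \ge\ n\,(10\cdot4^K)^{-2d}\exp(2^K/16).$$

**Proof.** Let $J=4^K$ and $\eta=10^{-3}$.

*Step 1: separated probability vectors.* By the Gilbert–Varshamov bound, there are at least $\exp(2^K/16)$ words in $\{\pm1\}^{2^{K-1}}$ that differ pairwise in at least a quarter of their entries. Given such a word $\alpha$, let $\sigma_j=0$ for $j<2^K$, and let $(\sigma_j)_{j\ge2^K}$ repeat $(\alpha,-\alpha)$ periodically. Define

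$$r_j=\frac{1+\sigma_j/2}{2K\,2^\ell}\qquad(2^\ell\le j<2^{\ell+1},\ \ 0\le\ell<2K).$$

Each dyadic block has mass $1/(2K)$. We obtain a family $\mathcal R$ of at least $\exp(2^K/16)$ probability vectors on $\{1,\dots,J-1\}$, with

$$\frac1{4Kj}\le r_j\le\frac1j,\qquad\|r-r'\|_1\ge\frac18\quad(r\neq r'). \tag{4.1}$$

*Step 2: a planar network.* For $x\in\mathbb Z^2$, let $\rho(x)=|x_1+\frac12|+|x_2|+\frac12$ and $x^*=-x-e_1$, and put $v^*[x]=v[x^*]$. The set $S_j=\{x\ge0\mid\rho(x)=j\}$ has $j$ nodes. Let $\bar v_j$ be the mean of $v$ over $S_j$, and define

$$Q^+_r(v)=\sum_{j=1}^{J-1}\frac1{r_j}\sum_{x\in S_j}\sum_{i=1}^2\frac{x_i+1}{j(j+1)}\,(v[x]-v[x+e_i])^2 .$$

The numbers $(x_i+1)/(j(j+1))$ form a probability distribution on the edges from $S_j$ to $S_{j+1}$, and both of its marginals are uniform. Jensen's inequality gives

$$Q_r^+(v)\ge\sum_j(\bar v_j-\bar v_{j+1})^2/r_j. \tag{4.2}$$

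We join the nodes of $S_J$ one-to-one to those of $S_J^*$ by the $J$ lattice paths with corners

$$(i,J-1-i),\quad(i,J+i),\quad(-J-1-i,J+i),\quad(-J-1-i,-i),\quad(i-J,-i)$$

for $0\le i<J$. These paths are edge-disjoint, have length at most $10J$, and lie in $\{\rho\ge J\}\cap[-2J,2J]^2$. With $\Gamma$ the set of their edges, let

$$Q_r(v)=Q_r^+(v)+Q_r^+(v^*)+4K\sum_{e\in\Gamma}(\delta_ev)^2-\tfrac12(1+\eta)(v[0]-v[-e_1])^2 .$$

No edge occurs twice in this expression, and by (4.1) every weight has modulus at most $4K$.

*Step 3: a given $v$ has $Q_r(v)<0$ for at most one $r\in\mathcal R$.* Put $z=\frac12(v-v^*)$, $t_j=\bar z_j-\bar z_{j+1}$ and $s=\sum_jt_j$. The Cauchy–Schwarz inequality along the paths gives $4\bar z_J^2\le10\sum_\Gamma(\delta_ev)^2$. Also $Q_r^+(v)+Q_r^+(v^*)\ge2Q_r^+(z)$. By (4.2),

$$Q_r(v)\ge2\sum_j\frac{t_j^2}{r_j}+\frac85K\bar z_J^2-2(1+\eta)(s+\bar z_J)^2\ge2\Big[\sum_j\frac{t_j^2}{r_j}-(1+\eta)^2s^2\Big].$$

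The last step uses $(s+\bar z_J)^2\le(1+\eta)s^2+(1+1/\eta)\bar z_J^2$ and holds for large $K_0$. If $Q_r(v)<0$, then $s\ne0$ and

$$\|t/s-r\|_1^2\le\sum_j\frac{(t_j/s-r_j)^2}{r_j}=\frac1{s^2}\sum_j\frac{t_j^2}{r_j}-1<(1+\eta)^2-1<\frac1{256}.$$

By (4.1), this holds for at most one $r$.

*Step 4: a direction of negative curvature.* Let

$$w[x]=\frac{x_1+\frac12+x_2}{\rho(x)-\frac12}\sum_{\rho(x)\le j<J}r_j .$$

The first factor is bounded by one and equals one for $x\ge0$. Moreover $w^*=-w$, and $w$ vanishes where $\rho\ge J$. Hence $Q_r^+(w)=1$ and $Q_r(w)=-2\eta$. Both factors change by at most $C/\rho(x)$ along an edge at $x$. Since at most $4j$ nodes have $\rho=j$, we get $\sum_e(\delta_ew)^2\le CK$.

*Step 5: embedding and counting.* The interior nodes contain at least $n(10J)^{-d}$ disjoint translates $B$ of $\{-2J,\dots,2J\}^d$. In coordinates $(x',x'')\in\mathbb Z^2\times\mathbb Z^{d-2}$ centered in $B$, define

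$$q_{B,r}(v)=h^{d-2}\Big[\frac1{4K}\sum_{|x''|_\infty\le2J}Q_r(v[\cdot,x''])+\sum_{e\not\subset B}(\delta_ev)^2\Big].$$

For $d=2$ the first sum has a single term. By (2.2), $q_{B,r}\in\mathcal H_0$.

Take $v[x',x'']=w[x']\prod_{i\ge3}\max[0,1-|x_i|/J]$. Step 4 gives $q_{B,r}(v)\le-c(hJ)^{d-2}/K$. The edges in the first two directions contribute at most $CK(hJ)^{d-2}$ to $\|v\|^2$, and the others at most $C(hJ)^{d-2}$. Thus $\tau(q_{B,r})<-c_1/K^2$ for a suitable $c_1$.

A $c_1/K^2$-complete set must therefore contain a direction of negative curvature for every pair $(B,r)$. If $q_{B,r}(v)<0$, the edges in $B$ carry more than half of $\|v\|^2$, so $v$ determines $B$. Furthermore, $Q_r$ is negative on one of the planar slices of $v$, which by Step 3 leaves at most $(5J)^{d-2}$ choices for $r$. Dividing the number of pairs by this number proves the lemma. □

**Theorem 4.2** *Suppose that $m=1$. For every mesh and $0<\epsilon\le1$,*

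$$N(\epsilon,\mathcal H_0)\le n\exp\exp(C/\sqrt\epsilon).$$

*If $d\ge2$, there is a constant $\epsilon_0$ such that, for $(\log n)^{-2}\le\epsilon\le\epsilon_0$,*

$$N(\epsilon,\mathcal H_0)\ge n\exp\exp(c/\sqrt\epsilon).$$

**Proof.** Choose $R\le\exp(C/\sqrt\epsilon)$ so that the error in Theorem 3.4 is at most $\epsilon/2$. Lemma 2.1, applied to the patches, gives an $\epsilon$-complete set of at most $n(24/\epsilon)^{R^d}$ directions.

For the lower bound, take $K=\lfloor c_2/\sqrt\epsilon\rfloor$, where $c_2^2\le c_1$ and $c_2\log16\le1/d$. Then $\epsilon\le c_1/K^2$. For small $\epsilon_0$ we also have $K\ge K_0$ and $5\cdot4^K\le16^K\le n^{1/d}=L-1$. Lemma 4.1 applies and gives the result. □

**Corollary 4.3** *Suppose that $m=1$ and $d\ge2$, and consider the class $\mathcal H_0$.*

*(i) For fixed $p>1$, the best tolerance attainable with at most $n^p$ directions has exact order $(\log\log n)^{-2}$ as $n\to\infty$.*

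*(ii) For large $k$ and $n\ge k^C$, no union of at most $n$ subspaces of dimension at most $k$ is $c/\log^2k$-complete. In particular, the rate in Theorem 3.4 is optimal.*

**Proof.** Part (i) is immediate. For (ii), let $\epsilon=c_3/\log^2k$. For a small constant $c_3$, large $k$ and $n\ge k^C$, Theorem 4.2 gives $N(3\epsilon,\mathcal H_0)\ge n\exp(k^2)$. This exceeds the bound $n(24/\epsilon)^k$ that completeness would imply by Lemma 2.1. □

## 5 Lower-order terms and systems

Formula (3.3) is not available when the integrand depends on $u$, or for systems. In these cases, a negative direction may have to extend over the whole domain while also adapting to the coefficients in each cell. The distinction between long-wave and local instabilities is familiar in homogenization [7]. The next lemma turns this effect into a counting argument.

Let $\nu=\max[1,2d/(d+2)]<2$. The Sobolev–Poincaré inequality states that

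$$\|v\|_{L^2}\le C\|\nabla v\|_{L^\nu}\quad\text{if }v\in V\text{ or if }v\in\widetilde V\text{ has mean zero.} \tag{5.1}$$

**Lemma 5.1** *For each $\kappa\ge1$ there are constants $\epsilon_1\le1/e$, $c_4$ and $L_1$, depending on $d$, $m$ and $\kappa$, with the following property. Suppose that $L\ge L_1$, $0<\epsilon\le\epsilon_1$, and $X$ is $V$ or $\widetilde V$. Let $b$ be a quadratic form on $X$ such that*

$$|b(v)|\le\kappa\|\nabla v\|_{L^\nu}\|v\|\ \text{ for all }v,\qquad b(v_0)\ge\|v_0\|^2/\kappa>0\ \text{ for some }v_0. \tag{5.2}$$

*If $\mathcal D\subset X$ and $|\mathcal D|\le\epsilon^{-c_4L^d}$, then there are weights $\omega_e\in[1,2]$ and $\lambda\in(0,2\kappa]$ such that*

$$q=A_\omega-\lambda b-\epsilon A$$

*is nonnegative on $\mathcal D$, while $q(w)=-\epsilon$ for some $w\in X$ with $\|w\|=1$.*

**Proof.** Constants in this proof may depend on $\kappa$. By (5.2), $|b|\le\kappa A$. In the case $X=\widetilde V$, all our forms are therefore defined modulo constant functions, and constant elements of $\mathcal D$ can be ignored.

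For $\omega$ in the cube $\prod_e[1,2]$, define $1/\lambda(\omega)=\max_{\|v\|=1}b(v)/A_\omega(v)$. This function $\lambda$ is continuous, with values in $(0,2\kappa]$. The form $p_\omega=A_\omega-\lambda(\omega)b$ satisfies $0\le p_\omega\le CA$ and vanishes at some unit vector. The cube has volume one, so it suffices to show that, for each unit vector $v$, the set

$$Z=\{\omega\mid p_\omega(v)<\epsilon\}$$

has volume less than $\epsilon^{c_4L^d}$.

Suppose that $Z$ is nonempty. Then $2\kappa\,b(v)\ge\frac12$, and (5.2) gives $\|\nabla v\|_{L^\nu}\ge c$. By Hölder's inequality, for every $t>0$,

$$\|\nabla v\|_{L^\nu}^\nu\le t^\nu+|\{|\nabla v|>t\}|^{1-\nu/2}.$$

Hence $|\nabla v|\ge c$ on at least $cL^d$ simplices. Only $O(L^{d-1})$ edges touch the boundary, and the grid has bounded degree. For large $L_1$ we can therefore select a set $\mathcal M$ of $M\ge cL^d$ pairwise disjoint axis edges, with interior endpoints, on which $|\delta_ev|\ge ch$.

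Let $\omega,\omega'\in Z$ agree outside $\mathcal M$ and satisfy $|\lambda(\omega)-\lambda(\omega')|\le\sqrt\epsilon$. Put $\beta=\omega-\omega'$. Let $\phi\in V$ take the value $h\beta_e\,\delta_ev/|\delta_ev|$ at the head of each $e\in\mathcal M$, and zero at all other nodes. Then $\|\phi\|\le Ch^{d/2}|\beta|$. The Cauchy–Schwarz inequality for $p_\omega$ and $p_{\omega'}$ gives

$$
\begin{aligned}
ch^d|\beta|^2&\le A_\omega(v,\phi)-A_{\omega'}(v,\phi)\\
&=p_\omega(v,\phi)-p_{\omega'}(v,\phi)+(\lambda(\omega)-\lambda(\omega'))\,b(v,\phi)\ \le\ C\sqrt\epsilon\,h^{d/2}|\beta| .
\end{aligned}
$$

Thus $|\beta|\le C\sqrt{\epsilon M}$.

Now fix the weights outside $\mathcal M$ and divide the range of $\lambda$ into intervals of length $\sqrt\epsilon$. The corresponding section of $Z$ is covered by $C/\sqrt\epsilon$ balls of radius $C\sqrt{\epsilon M}$ in $\mathbb R^M$. Each ball has volume at most $(C\epsilon)^{M/2}$. By Fubini's theorem,

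$$|Z|\le C\epsilon^{-1/2}(C\epsilon)^{M/2}<\epsilon^{M/4},$$

provided $M\ge4$ and $\epsilon_1$ is small. Since $M\ge cL^d$, this completes the proof. □

For systems, a form satisfying (5.2) can be built from gradients alone. We use a Jacobian determinant with a variable coefficient, a device known from the coercivity theory of elliptic systems (see [18]). Gradient forms scale like $A$, so the construction can be repeated in many small cubes.

**Lemma 5.2** *Suppose that $d,m\ge2$. There are constants $\epsilon_1\le1/e$, $c_4$, $c_5$ and $L_1$ with the following property. If $\ell\ge L_1$ is an integer, $0<\epsilon\le\epsilon_1$, and $\mathcal D\subset V$ has at most $\epsilon^{-c_4\ell^d}$ elements, then some $q\in\mathcal H_0$ is nonnegative on $\mathcal D$ and satisfies*

$$\iota_{c_5\epsilon}(q)\ge\lfloor L/(3\ell)\rfloor^d .$$

**Proof.** Let $g(x)=\prod_ix_i(1-x_i)$. For $v\in\widetilde V$, let $v_1$ and $v_2$ be its first two components and $\bar v_1$ the mean of $v_1$. Define

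$$b(v)=\int_\Omega g\,(\partial_1v_1\,\partial_2v_2-\partial_2v_1\,\partial_1v_2)=-\int_\Omega(v_1-\bar v_1)(\partial_1g\,\partial_2v_2-\partial_2g\,\partial_1v_2).$$

The identity follows by integration by parts for smooth $v$, and by density in general. By (5.1), condition (5.2) holds with $v_0=(x_1,x_2,0,\dots,0)$ and a constant $\kappa$ independent of the mesh.

Choose $\lfloor L/(3\ell)\rfloor^d$ nonoverlapping grid cubes $B'$ that are $3\ell$ cells wide. Let $B$ be the central cube of $B'$, of width $\ell$ cells. After dilating $B$ to $\Omega$, apply Lemma 5.1 with $X=\widetilde V$ to the restrictions of the elements of $\mathcal D$ to $B$. We obtain a gradient form $q_B$ on $B$, with coefficients bounded by a constant $C_1$, that is nonnegative on these restrictions. We also obtain a function $w_B$, which we may take of mean zero, with

$$q_B(w_B)=-\epsilon\int_B|\nabla w_B|^2<0.$$

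The form $q(v)=C_1^{-1}\sum_Bq_B(v|_B)$ belongs to $\mathcal H_0$ and is nonnegative on $\mathcal D$.

Extend the nodal values of $w_B$ to $B'$ by reflection. Multiply them by a cutoff that equals one on $B$, vanishes on $\partial B'$, and changes by at most $1/\ell$ along each axis edge. By (2.2) and Poincaré's inequality, the resulting element of $V$ has energy at most $C\int_B|\nabla w_B|^2$. These functions are mutually orthogonal for both $q$ and $A$, and each has $q<-c_5\epsilon A$ for a suitable $c_5$. □

**Theorem 5.3** *Suppose either that $\mathcal C=\mathcal H$, or that $\mathcal C=\mathcal H_0$ and $d,m\ge2$. There are constants $\epsilon_0$ and $L_0$ such that, for $0<\epsilon\le\epsilon_0$ and $L\ge L_0$,*

$$\epsilon^{-cn}\le N(\epsilon,\mathcal C)\le(24/\epsilon)^n .$$

*In the remaining case, where $\mathcal C=\mathcal H_0$ and $\min[d,m]=1$, we have $N(\epsilon,\mathcal C)=O(n)$ for every fixed $\epsilon>0$.*

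**Proof.** The upper bound is Lemma 2.1 with $W_1=V$.

For $\mathcal H$, apply Lemma 5.1 with $X=V$ and $b(v)=\|v\|_{L^2}^2$. Condition (5.2) follows from (5.1), with $v_0$ the interpolant of $\prod_i\sin(\pi x_i)\,e_1$. The resulting form, divided by a constant, belongs to $\mathcal H$. For $\mathcal H_0$ with $d,m\ge2$, apply Lemma 5.2 with $\ell=\lfloor L/3\rfloor$. In both cases $N(c\epsilon,\mathcal C)\ge\epsilon^{-cn}$ for all small $\epsilon$, and rescaling $\epsilon$ gives the lower bound.

The last claim follows from Theorem 4.2 if $m=1$. If $d=1$, then $q(v)=h\sum_j\langle p_j,a_jp_j\rangle$, where the slopes $p_j$ of $v$ sum to zero and $a_j$ is the mean of $a$ over cell $j$. For each $j$ and each $\xi$ in an $\epsilon/4$-net of the unit sphere of $\mathbb R^m$, test the direction with $p_j=\xi$ and all other slopes equal to $-\xi/(L-1)$. These $O(n)$ tests give $a_j\succeq-(\frac12\epsilon+\frac1{L-1})I$, which suffices for large $L$. □

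Although the two exponential cases look alike, they differ greatly in the number of negative eigenvalues that can go undetected.

**Theorem 5.4** *Let $0<\epsilon\le1$.*

*(i) If $m=1$, there is a set of at most $n\exp\exp(C/\sqrt\epsilon)$ directions such that every $q\in\mathcal H$ that is nonnegative on it has $\iota_\epsilon(q)\le(2/\epsilon)^d$.*

*(ii) If $d,m\ge2$, there is a constant $\epsilon_0$ such that, for $2\le N\le e^{cn}$ and every set of at most $N$ directions, some $q\in\mathcal H_0$ is nonnegative on that set and has $\iota_{\epsilon_0}(q)\ge cn/\log N$.*

*(iii) For all $d$ and $m$ and every $N\ge\max[2,n^2]$, there is a set of at most $N$ directions such that every $q\in\mathcal H$ that is nonnegative on it has*

$$\iota_\epsilon(q)\le C\epsilon^{-d/2}\log(24/\epsilon)\,\frac n{\log N}.$$

**Proof.** Counting the Dirichlet eigenvalues of the cube shows that a subspace of $V$ on which $\|v\|\le t\|v\|_{L^2}$ has dimension at most $m(t/\pi)^d$.

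(i) Choose $R\le\exp(C/\sqrt\epsilon)$ so that the error in Theorem 3.4 is at most $\epsilon/4$. If $Rh>\epsilon/24$, then $n\le(24R/\epsilon)^d$, and it suffices to apply Lemma 2.1 to $V$.

Otherwise, use that lemma to ensure that $q\ge-\frac18\epsilon A$ on all patches. Let $q_0\in\mathcal H_0$ be the part of $q$ involving only gradients. Then

$$|q(v)-q_0(v)|\le3\|v\|_{L^2}\|v\|,$$

and $\|v\|_{L^2}\le Rh\|v\|$ on a patch. Hence $\chi_R(q_0)\ge-\epsilon/4$, and Theorem 3.4 gives $\tau(q_0)\ge-\epsilon/2$. Consequently $q(v)<-\epsilon\|v\|^2$ implies $\|v\|\le(6/\epsilon)\|v\|_{L^2}$, and the dimension bound applies.

(ii) Apply Lemma 5.2 with $\epsilon=\epsilon_1$ and $\ell=\max[L_1,\lceil(\log N/c_4)^{1/d}\rceil]$. Then $\ell^d\le C\log N$, and $3\ell\le L$ if $\log N\le cn$ with $c$ small.

(iii) Let $R\ge1$ be the largest integer with $(24/\epsilon)^{m(R-1)^d}\le\sqrt N$. Then $R^{-d}\le2m\log(24/\epsilon)/\log N$, so it suffices to obtain $\iota_\epsilon(q)\le C\epsilon^{-d/2}n/R^d$. This is trivial if $R=1$.

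If $R\ge2$, Lemma 2.1 provides at most $n\sqrt N\le N$ directions that force $q+\frac12\epsilon A$ to be nonnegative on the patches. By Lemma 3.1, $q(v)<-\epsilon\|v\|^2$ then implies $\|v\|\le C\|v\|_{L^2}/(\sqrt\epsilon Rh)$. The dimension bound completes the proof. □

## 6 Application to multigrid trust-region methods

Theorem 3.11 of [8] states that, under assumptions AF.1–AF.4, AM.1–AM.3 and AA.1–AA.4 of that paper, every limit of a subsequence of test iterates of its Algorithm 2.1 is weakly second-order critical. Combining this with Theorem 3.4 gives the following guarantee.

**Corollary 6.1** *Suppose that $m=1$ and that $F=F(x,\nabla u)$ has second derivatives in $\nabla u$ of norm at most $\kappa$. Apply Algorithm 2.1 of [8], under the assumptions just listed, with the normalized vectors of the $R$-patches as test directions. Then every limit point $u_*$ of the test iterates is first-order critical and satisfies*

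$$\nabla^2f(u_*)(v,v)\ge-\frac{C\kappa}{\log^2R}\|v\|^2\quad\text{for all }v\in V .$$

Each curvature test consists of at most $n$ eigenvalue problems of order less than $R^d$. No coarse grid is needed for this guarantee.

The forms used in our lower bounds have coefficients that vary from cell to cell. We finally show that, for gradient integrands, such Hessians occur at the critical points of one smooth problem that does not depend on the mesh.

**Lemma 6.2** *For each $\eta\in(0,1]$ there is an $F\in C_c^\infty(\mathbb R^{m\times d})$ with $\|\nabla^2F\|\le C$ and the following property. For every mesh and every $q\in\mathcal H_0$, the function $f(u)=\int_\Omega F(\nabla u)$ has a critical point in $V$ whose Hessian lies between $q$ and $q+\eta A$.*

**Proof.** Fix a finite set $\mathcal A$ of symmetric matrices of norm at most two such that every symmetric $a$ of norm at most one satisfies $a\preceq a'\preceq a+\eta I$ for some $a'\in\mathcal A$.

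Give node $x$ the *colour* $x\bmod3$, and let $\phi_x$ be its scalar hat function. Simplices without an interior vertex play no role. The *signature* of any other simplex $T$ is the set of pairs (colour of $x$, $h\nabla\phi_x|_T$), where $x$ ranges over its interior vertices. The vectors in these pairs are nonzero and have entries in $\{0,\pm1\}$.

Two simplices with a common interior vertex and the same signature have the same interior vertices, so every $v\in V$ has the same gradient on both. Averaging the coefficient of $q$ over each such class of simplices leaves $q$ unchanged. Round the averages up to matrices $a'_T\in\mathcal A$.

Define the *label* of an interior node $x$ to be its colour together with the map that sends the signature of each $T\ni x$ to $a_T'$. The labels belong to a finite set that is independent of the mesh and of $q$. Assign to the elements of this set real numbers that are linearly independent over $\mathbb Q$. Let $t(x)$ be the number assigned to the label of $x$, and define $u\in V$ by $u[x]=h\,t(x)e_1$.

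On $T$, the first row of $\nabla u$ is $\sum_xt(x)\,h\nabla\phi_x|_T$. The vertices of $T$ have distinct colours, hence distinct labels. By linear independence, this row determines the labels and the vector attached to each. It therefore determines the signature of $T$, and then $a_T'$.

Thus there are a finite set $P$ and a map $a':P\to\mathcal A$, independent of the mesh and of $q$, such that $\nabla u|_T\in P$ and $a'_T=a'(\nabla u|_T)$. Set

$$F(\xi)=\tfrac12\sum_{p\in P}\zeta\Big(\frac{\xi-p}{\delta}\Big)\langle\xi-p,\,a'(p)(\xi-p)\rangle,$$

where $\zeta$ is a fixed smooth cutoff equal to one near zero, and $\delta$ is small enough for the supports to be disjoint. Then $\|\nabla^2F\|\le C$, and $\nabla F(p)=0$ and $\nabla^2F(p)=a'(p)$ for $p\in P$. Hence $u$ is the required critical point. □

Taking $\eta=\epsilon_0/2$ and using Theorem 5.4(ii), we obtain our last result.

**Corollary 6.3** *Suppose that $d,m\ge2$. There is a single integrand $F\in C_c^\infty(\mathbb R^{m\times d})$ such that, for every mesh and every set of $N$ test directions with $2\le N\le e^{cn}$, the function $\int_\Omega F(\nabla u)$ has a weakly second-order critical point whose Hessian has at least $cn/\log N$ eigenvalues below $-c$, relative to $A$.*

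With standard coarsening, the multigrid test set of [8, Section 4] consists of $O(n)$ vectors and the sphere of a coarsest space of fixed dimension. We may replace this sphere by a net, as in Lemma 2.1, and pass from $q$ to $\frac12(q+\frac12\epsilon_0A)$. For systems in dimension at least two and large $n$, a critical point can therefore pass every curvature test of the V-cycle and still have $cn/\log n$ negative eigenvalues bounded away from zero.

## 7 Conclusions and extensions

For linear elements on uniform grids, we have determined when $O(n)$ fixed test directions make weak second-order criticality a mesh-independent approximation of the usual second-order condition. This is possible for scalar gradient integrands. In dimension at least two, overlapping patches then attain the optimal rate among families of at most $n$ subspaces of a given dimension. For general scalar integrands, $O(n)$ directions still leave only a bounded number of eigenvalues below the tolerance. For systems in dimension at least two, any set of polynomial size can miss a number of order $n/\log n$.

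The lower bounds are worst-case statements about the sign conditions that define weak criticality. They do not say that an algorithm will typically converge to the points constructed here. Nor do they restrict methods, such as the Lanczos process, that choose their directions from the current Hessian.

Theorem 5.4(i) suggests combining patch tests with a bounded number of such adaptive directions for general scalar problems. It would also be of interest to treat graded meshes and higher-order elements, and to determine the best constant in Theorem 3.4.
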